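# Sharp optimality gaps of warm-started hard thresholding for the ℓ₀ wavelet frame balanced model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao et al. proved that their extrapolated hard thresholding algorithms converge to a local minimizer of the ℓ₀ wavelet frame balanced model, and they start these algorithms from an ℓ₁ solution. We determine how far the value of this local minimizer can be from the global minimum. We assume periodic B-spline framelets, comparable high-pass weights, a balance weight no smaller than the curvature of the data term, and step sizes comparable to the inverse Lipschitz constant. Let $K$ bound the condition number of the smooth part of the model. For pointwise degradations, such as denoising and inpainting, a suitably weighted isotropic ℓ₁ start gives a value within a factor $O(K^{1/3})$ of the minimum, for every image and image size. A denoising example shows that the exponent $1/3$ cannot be improved by extrapolation, by line search, or by any convex, shift-invariant, pixelwise penalty in the warm start, even one tuned to the image. For arbitrary degradations the sharp exponent is $1/2$, and it is attained in periodic discrete tomography.

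*Keywords:* Wavelet frame; ℓ₀ regularization; iterative hard thresholding; warm start; local minimizer; lower bound.

## 1. Introduction

In image restoration one estimates an image $u$ from data

$$f=Au+\epsilon,$$

where $A$ is a linear degradation and $\epsilon$ is noise. Counting the nonzero wavelet frame coefficients of the image is an effective regularization. The resulting problem is nonconvex, however, and practical solvers return local minimizers. This paper is about the quality of these local minimizers.

### 1.1. The ℓ₀ balanced model

Let $W$ be a B-spline tight frame transform [13], so that $W^\top W=I$. Building on the balanced approach (see e.g. [6]), Bao, Dong, Hou, Shen, Zhang and Zhang [3] minimize

$$H(x)=\|\boldsymbol\lambda\cdot x\|_0+G(x),\qquad G(x)=\frac12\|AW^\top x-f\|_D^2+\frac\kappa2\|(I-WW^\top)x\|^2+\frac t2\|x\|^2. \tag{1}$$

Here $\|\boldsymbol\lambda\cdot x\|_0=\sum_{i:x_i\ne0}\lambda_i$ and $D$ is positive definite. They add extrapolation (EPIHT) and line search (EPIHT-LS) to proximal iterative hard thresholding (PIHT) [12]. For $t>0$ they prove that both algorithms converge linearly to a local minimizer.

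### 1.2. Motivations

Local minimality says little about the value of $H$, since minimizing $G$ with any prescribed set of penalized coefficients equal to zero gives a local minimizer. In the experiments of [3], a good one is sought by starting from the solution of the ℓ₁ balanced model. We ask what this procedure guarantees about $H(x_k)/\min H$, and how much better it could be made by tuning.

The closest results we know treat general design matrices.

- Problems of this type are NP-hard, even with truncated quadratic penalties [1].
- Under a sparsity constraint, guarantees for thresholding methods lose a power of the condition number in the sparsity [2, 11]. Lin, Mirrokni and Woodruff [10] show, under a small-set expansion hypothesis, that the linear loss in [2] cannot be replaced by a smaller power.
- Convex relaxations with rounding are studied in [8, 15], and local search from a Lasso solution in [9].
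- Thresholded Lasso estimators are analyzed in [16, 18]. The standard oracle inequality behind such results gives the ratio $O(K^{1/2})$ for (1), where $K$ is the condition number of $G$.
- Zhang, Wainwright and Jordan [17] construct designs on which separable penalties have statistically poor local minimizers.

These results do not decide what happens for the frames that are used in imaging.

### 1.3. Our contributions

We answer the question up to constant factors, under the assumptions of Section 2: periodic B-spline framelets, comparable high-pass weights, $\kappa\ge\|A^\top DA\|$, and step sizes comparable to the inverse Lipschitz constant.

Suppose first that $A^\top DA$ is diagonal. Let the warm start use the isotropic ℓ₁ penalty, with normalized weight $a\in[0,1]$ on the first level and sufficiently small weights on the other levels. Over problems with condition number at most $K$, the worst-case ratio is then of order

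$$\min\{K,1/a\}+Ka^2$$

(Theorem 3.4 and Proposition 4.3). Thus the unregularized start $a=0$ gives order $K$, while $a=K^{-1/3}$ gives order $K^{1/3}$.

Our main example shows that $K^{1/3}$ is a limit of the whole procedure (Theorem 4.1). On one denoising problem, it is a lower bound simultaneously for all convex, shift-invariant, pixelwise warm-start penalties, and for all extrapolation and line search choices.

Finally, some restriction on $A$ is necessary. In periodic discrete tomography the sharp order is $K^{1/2}$ (Theorem 4.4).

We use three known ideas. The orthogonality of Krawtchouk polynomials [14] shows that the isotropic norm of B-spline framelet coefficients is a local standard deviation. This lets us test the optimality condition against a truncated error, as Boccardo and Gallouët [5] do for elliptic equations with measure data. The main example exploits the tendency of truncated quadratic energies to break a long ramp into steps, which was observed by Blake and Zisserman [4].

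### 1.4. Organization

Section 2 describes the model and the algorithms. Section 3 proves the upper bounds, and Section 4 gives the matching examples. Section 5 lists what remains open.

## 2. Warm-started hard thresholding methods

### 2.1. Model and algorithms

Fix a spline order $m\ge1$, a dimension $d\ge1$ and a number of levels $Q\ge1$. Images are real functions on $(\mathbb Z/N\mathbb Z)^d$, with $N>2^Qm$. Up to signs and shifts, the B-spline masks of [13] are given by

$$\sum_\alpha h_j[\alpha]z^\alpha=2^{-m}\binom mj^{1/2}(1+z)^{m-j}(1-z)^j,\qquad 0\le j\le m. \tag{2}$$

The cases $m=1,2$ are the Haar and piecewise linear systems used in [3]. In dimension $d$ we take tensor products.

The first level of $W$ computes $\sum_\alpha h_j[\alpha]u(p+\alpha)$ for $j\in\{0,\dots,m\}^d$. Level $l$ applies the masks, dilated by $2^{l-1}$, to the low-pass output of level $l-1$. We write $W_lu(p)$ for the vector of high-pass coefficients ($j\neq0$) at level $l$ and pixel $p$, and $W_0u$ for the final low-pass output. A coefficient vector is split accordingly:

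$$x=(x^0,x^1,\dots,x^Q)=(x^0,x^{\rm hi}).$$

The Euclidean norm at one pixel is denoted by $|\cdot|$.

Fix $\Gamma\ge1$ and put $L=\kappa+t$, where $t\ge0$. Throughout the paper we make the following **assumptions** on (1).

1. The weights $\lambda_i$ depend only on the channel. They vanish on the low-pass channel, and otherwise lie in $[\lambda/\Gamma,\Gamma\lambda]$ for some $\lambda>0$.
2. For some $K\ge1$, the matrix $B=(A^\top DA+tI)/L$ satisfies $K^{-1}I\preceq B\preceq I$.

The second assumption says that $\kappa\ge\|A^\top DA\|$ and that $G$ has condition number at most $K$. It implies that $L$ is the Lipschitz constant of $\nabla G$.

We write $H^*=\min H$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m,d,Q,\Gamma$.

Define the surrogate function

$$S_\tau(x,y)=\|\boldsymbol\lambda\cdot x\|_0+G(y)+\langle\nabla G(y),x-y\rangle+\frac\tau2\|x-y\|^2.$$

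It is minimized in $x$ by hard thresholding the entries of $y-\nabla G(y)/\tau$ at $\sqrt{2\lambda_i/\tau}$. Ties are set to zero, as in the experiments of [3].

---

**Hard thresholding scheme**

Choose $x_{-1}=x_0$. For $k=0,1,\dots$:

1. Choose $\omega_k\in[0,1]$ and set $y_{k+1}=x_k+\omega_k(x_k-x_{k-1})$. If $H(y_{k+1})>H(x_k)$, reset $y_{k+1}=x_k$.
2. Choose $\tau_k\in[L/\Gamma,\Gamma L]$ such that the minimizer $x_{k+1}$ of $S_{\tau_k}(\cdot,y_{k+1})$ satisfies $H(x_{k+1})\le S_{\tau_k}(x_{k+1},y_{k+1})$.

---

We call any sequence obtained in this way a *run*. Since $S_\tau(y,y)=H(y)$, every run satisfies

$$H(x_{k+1})\le H(y_{k+1})\le H(x_k). \tag{3}$$

**Remark 1.** PIHT, EPIHT and EPIHT-LS all produce runs, with $\Gamma$ determined by their step size parameters. For the first two, the inequality in step 2 is the descent lemma. For the third it follows from the acceptance test [3, (15)]. For $k\geq 1$ the nonzero high-pass entries of $x_k$ are bounded away from zero. Hence $x_k\to\bar x$ implies $H(x_k)\to H(\bar x)$, and all our bounds also hold for the local minimizer reached by these algorithms.

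### 2.2. Warm starts and normalization

A *convex warm start* is a point

$$x^\psi=\arg\min_x\ G(x)+\sum_p\psi\big(x^{\rm hi}(p)\big), \tag{4}$$

where $\psi$ is closed and convex, takes values in $[0,\infty]$, and satisfies $\psi(0)=0$. This includes the ℓ₁ balanced model with arbitrary channel weights. For the upper bounds we use its isotropic form [7],

$$\hat x=\arg\min_x\ G(x)+a\sqrt{\lambda L}\,\sum_{l=1}^Qw^{l-1}\sum_p|x^l(p)|,\qquad a,w\in[0,1], \tag{5}$$

with $0^0=1$. Isotropic penalties and geometrically decreasing level weights both appear in [3, Section 4.2].

Divide the objectives by $\lambda$, and measure $x$ and $f$ in units of $\sqrt{\lambda/L}$. This preserves runs, warm starts and ratios of objective values. In these units, which we use from now on,

$$G(x)=G_0+\tfrac12\big\langle x-Wg,\ \big(I-W(I-B)W^\top\big)(x-Wg)\big\rangle \tag{6}$$

for an image $g$ and a constant $G_0\ge0$. The Hessian lies between $K^{-1}I$ and $I$. The high-pass weights $\lambda_i$ and the numbers $\tau_k$ lie in $[1/\Gamma,\Gamma]$, so all high-pass thresholds lie in $[\sqrt2/\Gamma,\sqrt2\,\Gamma]$. The weight of level $l$ in (5) becomes $a_l=aw^{l-1}$.

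## 3. Analysis of the optimality gap

### 3.1. Preliminaries

Let $\pi_\alpha=h_0[\alpha]$ for $\alpha\in\{0,\dots,m\}^d$. These numbers form a probability distribution, and each is at least $2^{-md}$.

**Lemma 3.1.** *For all images $u,v$ and pixels $p$,*

$$W_1u(p)\cdot W_1v(p)=\frac12\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\big(u(p+\alpha)-u(p+\alpha')\big)\big(v(p+\alpha)-v(p+\alpha')\big). \tag{7}$$

*Moreover, $W_lu(p)$ depends only on the values of $u$ in the box $\square_p=p+\{0,\dots,2^Qm\}^d$, and*

$$|W_lu(p)|\le C\sum_{p'\in\square_p}|W_1u(p')|,\qquad 1\le l\le Q, \tag{8}$$

*where $C$ depends only on $m,d,Q$.*

*Proof.* Write $h_j(z)$ for the polynomial (2). By the binomial theorem,

$$\sum_jh_j(z)h_j(z')=4^{-m}\big((1+z)(1+z')+(1-z)(1-z')\big)^m=h_0(zz').$$

Thus $\sum_jh_j[\alpha]h_j[\alpha']=\pi_\alpha\delta_{\alpha\alpha'}$, which is the Krawtchouk orthogonality relation. It passes to tensor products. After removing the term $j=0$, we see that the left side of (7) is the covariance of $u(p+\cdot)$ and $v(p+\cdot)$ under $\pi$. This proves (7).

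The high-pass filters of level $l$ are supported in $\{0,\dots,(2^l-1)m\}^d$ and have sum zero. So $|W_lu(p)|$ is at most a constant times the sum of the differences $|u(p'+e_i)-u(p')|$ over $p'\in\square_p$ and $1\le i\le d$. By (7), each of these is at most $C|W_1u(p')|$. □

**Lemma 3.2.** *Let $\eta>0$, $\varphi=\max\{-\eta,\min\{v,\eta\}\}$ and $\gamma=4^{-md}$. At every pixel, $|W_l\varphi|\le\eta$ for $1\le l\le Q$, and*

$$|W_1\varphi|\le|W_1v|,\qquad W_1v\cdot W_1\varphi\ \ge\ \tfrac12|W_1\varphi|^2+\tfrac\gamma2|W_1v|\,|W_1\varphi|. \tag{9}$$

*Proof.* By the proof of Lemma 3.1, $|W_l\varphi(p)|$ is a standard deviation of averages of $\varphi$. It is therefore at most $\eta$.

Truncation is nondecreasing and 1-Lipschitz. Comparing terms in (7) gives $|W_1\varphi|\le|W_1v|$ and $W_1v\cdot W_1\varphi\ge|W_1\varphi|^2$.

All terms of (7) for the pair $v,\varphi$ are nonnegative. Keep the two terms formed by a maximum point and a minimum point of $v$ on the stencil. These points are also extreme for $\varphi$, so

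$$W_1v\cdot W_1\varphi\ge\gamma\,\operatorname{osc}(v)\operatorname{osc}(\varphi)\ge\gamma|W_1v|\,|W_1\varphi|.$$

Averaging the two lower bounds gives (9). □

To each coefficient vector $x$ we attach

$$r=-\nabla G(x),\qquad q=W^\top x-g,\qquad u=g+(I-B)q.$$

**Lemma 3.3.** *These vectors satisfy*

$$x+r=Wu,\qquad W^\top r=-Bq,\qquad \|r\|^2\le2G(x),\qquad\langle Bq,q\rangle\le2G(x).$$

*Proof.* By (6),

$$r=-WBq-(I-WW^\top)x,\qquad 2(G(x)-G_0)=\langle Bq,q\rangle+\|(I-WW^\top)x\|^2 .$$

The claims follow from $W^\top W=I$, $B^2\preceq B$ and $G_0\ge0$. □

### 3.2. Upper bounds

We state the main result of this section first. When $a=0$, we read $\min\{K,1/a\}$ as $K$.

**Theorem 3.4.** *Under the assumptions of Section 2, let $\{x_k\}$ be a run started at the point $\hat x$ of (5), and let $k\ge1$.*

*(i) For every $A$,*

$$H(x_k)\le C(1+Ka^2)\min\{K,1/a\}\,H^*.$$

*In particular, $a=K^{-1/2}$ gives $H(x_k)\le CK^{1/2}H^*$.*

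*(ii) There is $w_0>0$, depending only on $m,d,Q$, such that if $A^\top DA$ is diagonal and $w\le w_0$, then*

$$H(x_k)\le C\big(\min\{K,1/a\}+Ka^2\big)H^*.$$

*In particular, $a=K^{-1/3}$ gives $H(x_k)\le CK^{1/3}H^*$.*

Part (i) is the usual thresholded Lasso argument, and the new estimate is part (ii). The proof needs three lemmas.

Let $x^*$ be a global minimizer of $H$, and let

$$\mathcal I=\{(l,p):1\le l\le Q,\ x^{*l}(p)\ne0\}.$$

Then $G(x^*)\le H^*$ and $|\mathcal I|\le\Gamma H^*$. Denote the vectors attached to $\hat x$ by $\hat r,\hat q,\hat u$, and those attached to $x^*$ by $r^*,q^*,u^*$.

The optimality condition for (5) says that $\hat x$ is the group soft thresholding of $\hat x+\hat r=W\hat u$. Hence $\hat r^0=0$ and

$$\hat r^l(p)=s_{l,p}W_l\hat u(p),\qquad \hat x^l(p)=(1-s_{l,p})W_l\hat u(p),\qquad s_{l,p}=\min\Big\{1,\frac{a_l}{|W_l\hat u(p)|}\Big\}, \tag{10}$$

with $s_{l,p}=1$ if $W_l\hat u(p)=0$. In particular $|\hat r^l(p)|\le a_l$. The quantity to be estimated is

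$$\mathcal N=\sum_p\min\{|W_1\hat u(p)|^2,1\}.$$

**Lemma 3.5.** *Every run started at $\hat x$ satisfies $H(x_1)\le2G(\hat x)+C\mathcal N$.*

*Proof.* We have $y_1=\hat x$, $\tau_0\le\Gamma$ and $\|\hat r\|^2\le2G(\hat x)$. So for every $x$,

$$H(x_1)\le S_{\tau_0}(x,\hat x)\le\|\boldsymbol\lambda\cdot x\|_0+2G(\hat x)+\Gamma\|x-\hat x\|^2.$$

The minimum of the right side is at most $2G(\hat x)+\Gamma\sum_i\min\{\hat x_i^2,1\}$, where the sum is over high-pass entries. By (10), $|\hat x^l(p)|\le|W_l\hat u(p)|$. Now (8) bounds the sum by $C\mathcal N$. □

**Lemma 3.6.** *For every $A$,*

$$G(\hat x)\le C(1+Ka^2)H^*,\qquad \mathcal N\le C(1+Ka^2)\min\{K,1/a\}H^*.$$

*Proof.* The objective of (5) is $K^{-1}$-strongly convex. Comparing its values at $\hat x$ and $x^*$ gives

$$G(\hat x)+\sum_{(l,p)\notin\mathcal I}a_l|\hat x^l(p)|+\frac{\|\hat x-x^*\|^2}{2K}\le G(x^*)+a|\mathcal I|^{1/2}\|\hat x-x^*\|.$$

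The last term is at most $Ka^2|\mathcal I|+\|\hat x-x^*\|^2/(4K)$. Therefore

$$G(\hat x)+\sum_{p:(1,p)\notin\mathcal I}\Big(a|\hat x^1(p)|+\frac{|\hat x^1(p)|^2}{4K}\Big)\le C(1+Ka^2)H^*.$$

Since $W_1\hat u=\hat x^1+\hat r^1$, we also have

$$\mathcal N\le|\mathcal I|+4G(\hat x)+2\sum_{p:(1,p)\notin\mathcal I}\min\{|\hat x^1(p)|,|\hat x^1(p)|^2\}.$$

These two estimates prove the lemma. □

Lemma 3.6 charges each spurious coefficient by its size, although the ℓ₀ penalty charges it only once. Truncating the error removes this loss.

**Lemma 3.7.** *There is $w_0=w_0(m,d,Q)>0$ such that, if $B$ is diagonal, $0<a\le1$ and $w\le w_0$, then*

$$\mathcal N\le C\big(1/a+\sqrt{aK}\big)H^*.$$

*Proof.* Put $v=\hat u-u^*$ and $\eta=\sqrt{aK}$. Let $\varphi$ be the truncation of $v$ from Lemma 3.2, and set

$$U=\{p:|v(p)|>\eta\},\qquad V=\{p:\square_p\cap U\ne\emptyset\}.$$

Then $|V|\le C|U|$.

*Step 1: testing against $\varphi$.* We have $v=(I-B)(\hat q-q^*)$, and $B$ is diagonal with entries in $[1/K,1]$. So at each pixel, $\varphi$ equals $\hat q-q^*$ times a number in $[0,1]$. It follows that $\langle B(\hat q-q^*),\varphi\rangle\ge\langle B\varphi,\varphi\rangle$. By Lemma 3.3,

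$$\langle\hat r,W\varphi\rangle=-\langle B(\hat q-q^*),\varphi\rangle-\langle Bq^*,\varphi\rangle\le-\tfrac12\langle B\varphi,\varphi\rangle+\tfrac12\langle Bq^*,q^*\rangle\le-\tfrac a2|U|+H^*,$$

where we used $\langle B\varphi,\varphi\rangle\ge\eta^2|U|/K=a|U|$.

Each pair $(l,p)\in\mathcal I$ contributes at least $-a\eta$ to the left side. For the remaining pairs define

$$T_{l,p}=\hat r^l(p)\cdot W_l\varphi(p)+|r^{*l}(p)|^2.$$

Since $\hat r^0=0$ and $\|r^*\|^2\le2H^*$, we obtain

$$\sum_{(l,p)\notin\mathcal I}T_{l,p}+\frac a2|U|\le3H^*+a\eta|\mathcal I|. \tag{11}$$

For a pair $(l,p)\notin\mathcal I$, abbreviate $s=s_{l,p}$ and $\rho=r^{*l}(p)$. Since $x^{*l}(p)=0$, Lemma 3.3 gives $W_lu^*(p)=\rho$. Thus $W_l\hat u=W_lv+\rho$ at $p$.

*Step 2: pixels outside $V$.* If $p\notin V$, then $W_l\varphi=W_lv=W_l\hat u-\rho$ at $p$. Hence

$$T_{l,p}=s|W_l\hat u|^2-sW_l\hat u\cdot\rho+|\rho|^2\ge\tfrac s2|W_l\hat u|^2\ge0.$$

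For $l=1$ we have $s|W_1\hat u|^2=\min\{|W_1\hat u|^2,a|W_1\hat u|\}$, and so

$$T_{1,p}\ge\tfrac a2\min\{|W_1\hat u(p)|^2,1\}\qquad(p\notin V,\ (1,p)\notin\mathcal I). \tag{12}$$

*Step 3: the first level.* For every $p$ with $(1,p)\notin\mathcal I$, (9) gives

$$\begin{aligned}T_{1,p}&\ge s\Big(\tfrac12|W_1\varphi|^2+\tfrac\gamma2|W_1v||W_1\varphi|-|\rho||W_1\varphi|\Big)+|\rho|^2\\&\ge\tfrac\gamma2s|W_1v||W_1\varphi|+\tfrac12|\rho|^2\ \ge\ 0.\end{aligned}$$

We claim that

$$a|W_1\varphi(p)|\le\frac4\gamma T_{1,p}+2a^2. \tag{13}$$

If $|W_1\varphi|\le a+|\rho|$, then the left side is at most $\frac32a^2+\frac12|\rho|^2$, and (13) holds. Otherwise $|W_1v|>a+|\rho|$ by (9). Then $|W_1\hat u|\le2|W_1v|$, so $s|W_1v|\ge a/2$, and (13) holds again.

*Step 4: the other levels.* Let $T=\sum_{p:(1,p)\notin\mathcal I}T_{1,p}$. The only terms of (11) that can be negative are those with $l\ge2$ and $p\in V$. For these, (8) and $a_l\le wa$ give

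$$T_{l,p}\ge-Cw\sum_{p'\in\square_p}a|W_1\varphi(p')|.$$

Use (13) when $(1,p')\notin\mathcal I$, and $|W_1\varphi|\le\eta$ otherwise. The boxes have bounded overlap and $a^2\le a$. Hence the sum of these terms is at least

$$-C_0w\big(T+a|U|+a\eta|\mathcal I|\big),$$

where $C_0\geq1$ depends only on $m,d,Q$. With $w_0=1/(4C_0)$, (11) yields

$$T+a|U|\le C(1+a\eta)H^*.$$

Finally, (12) and the nonnegativity of all $T_{1,p}$ give

$$\mathcal N\le|\mathcal I|+|V|+2T/a\le C(1/a+\eta)H^*.\qquad\square$$

*Proof of **Theorem** 3.4.* By (3) it suffices to bound $H(x_1)$. Lemmas 3.5 and 3.6 give (i), and (i) implies (ii) when $a\le1/K$. For $a>1/K$, Lemmas 3.5–3.7 give

$$H(x_1)\le C\big(1+Ka^2+1/a+\sqrt{aK}\big)H^*.$$

Since $1\le1/a$ and $2\sqrt{aK}\le1/a+Ka^2$, part (ii) follows. □

## 4. Lower bounds in image restoration

All examples in this section have $t>0$, so the convergence theorems of [3] apply to them. The weights $\lambda_i$ may be any that satisfy assumption 1.

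### 4.1. Image denoising

Let $A=D=I$. Given $b\in(0,1]$ and an image $g$, choose $\kappa=(1+t)/b-t$ and $f=(1+t)g$. Then (6) holds with $B=bI$ and $G_0=tb\|g\|^2/2$. We may therefore choose $b$ and $g$ freely, and afterwards make $G_0$ as small as we wish by decreasing $t$. Runs and warm starts do not depend on $G_0$.

**Theorem 4.1.** *For every $K\ge1$ there is a denoising problem with condition number $K$ such that every run from every convex warm start (4) satisfies*

$$H(x_k)\ge cK^{1/3}H^*\qquad\text{for all }k.$$

The penalty $\psi$ and the parameters $\omega_k,\tau_k$ may be chosen with full knowledge of the problem. We take $b=1/K$ and the slow wave

$$g(p)=\frac{\sigma N}{2\pi}\sin\frac{2\pi p_1}N.$$

Its first differences are at most $\sigma$, and its second differences are at most $2\pi\sigma/N$. Let $\zeta=(Wg)^{\rm hi}$. The high-pass filters have sum zero, so we can fix $\sigma=\sigma(m,d,Q,\Gamma)>0$ such that

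$$|\zeta(p)|\le\frac1{2\Gamma^2},\qquad|\zeta(p+e_1)-\zeta(p)|\le\frac CN. \tag{14}$$

By (7), we also have $\|\zeta\|^2\ge cN^d$ for large $N$.

For vectors that depend only on $p_1$ we use the norm $\|x\|_*=N^{-(d-1)/2}\|x\|$, which dominates every entry. The symbol $o(1)$ denotes a number, or such a vector measured in this norm, that tends to zero as $N\to\infty$ with $K$ fixed. The convergence will be uniform in $\psi$, in the run and in $k$.

**Lemma 4.2.** *Let $z(p)=\operatorname{prox}_\psi(\zeta(p))$. Then $|z(p)|$ and $|\zeta(p)-z(p)|$ are at most $|\zeta(p)|$. The point $x^\psi$ depends only on $p_1$, and*

$$x^\psi=(W_0g,z)+o(1),\qquad\nabla G(x^\psi)=(0,z-\zeta)+o(1).$$

*Proof.* Both $\operatorname{prox}_\psi$ and $I-\operatorname{prox}_\psi$ are nonexpansive and vanish at zero. This proves the first claim. Together with (14), it also shows that $\zeta-z$ changes by at most $C/N$ between adjacent pixels. The adjoint high-pass filters have sum zero, so every entry of $W^\top(0,\zeta-z)$ has modulus at most $C/N$. Hence

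$$\xi=(1-b)WW^\top(0,\zeta-z)\quad\text{satisfies}\quad\|\xi\|_*\le CN^{-1/2}.$$

At the point $x'=(W_0g,z)$, formula (6) gives $\nabla G(x')=(0,z-\zeta)+\xi$. Since $\zeta(p)-z(p)\in\partial\psi(z(p))$, the vector $\xi$ is a subgradient of the objective of (4) at $x'$. Strong convexity yields $\|x^\psi-x'\|\le K\|\xi\|$.

The minimizer $x^\psi$ is unique, so it inherits the invariance of the problem under shifts in $p_2,\dots,p_d$. The two expansions follow, the second because $\nabla G$ is 1-Lipschitz. □

*Proof of **Theorem** 4.1.* Let $\mathcal Z=\{x:x^{\rm hi}=0\}$, and let $\bar x$ minimize $G$ on $\mathcal Z$. This is the warm start for which $\psi$ is the indicator function of $\{0\}$. By Lemma 4.2,

$$\bar x=(W_0g,0)+o(1),\qquad\nabla G(\bar x)=(0,-\zeta)+o(1), \tag{15}$$

and the low-pass part of $\nabla G(\bar x)$ is exactly zero. We show that, for large $N$, every run stays in $\mathcal Z$ from its first step on. All iterates depend only on $p_1$, because every operation in the scheme preserves this property.

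*The first step.* Lemma 4.2 gives

$$x_0-\nabla G(x_0)/\tau_0=\big(W_0g,\ z+(\zeta-z)/\tau_0\big)+o(1).$$

By (14), the high-pass entries have modulus at most $1/\Gamma+o(1)$, which is below every threshold. Thus $x_1\in\mathcal Z$ and $x_1=\bar x+o(1)$. Since $\nabla G(\bar x)$ is orthogonal to $\mathcal Z$,

$$H(x_1)\le G(\bar x)+o(1)N^{d-1}. \tag{16}$$

*The first extrapolation.* The point $y=x_1+\omega_1(x_1-x_0)$ has high-pass entries of modulus at most $1/(2\Gamma^2)+o(1)$. If $y\notin\mathcal Z$, then at least $N^{d-1}$ of them are nonzero. Convexity of $G$, (14) and (15) then give

$$H(y)\ge G(\bar x)+\sum_{i\text{ high-pass},\ y_i\ne0}\big(\lambda_i-|\nabla_iG(\bar x)||y_i|\big)\ge G(\bar x)+\frac{N^{d-1}}{2\Gamma}.$$

By (16), such a point is rejected. Hence $y_2\in\mathcal Z$.

*The later steps.* Suppose that $k\ge1$ and $x_k,y_{k+1}\in\mathcal Z$. By (3), (16) and strong convexity, $y_{k+1}=\bar x+o(1)$, with a bound that does not depend on $k$. By (15), the high-pass entries of $y_{k+1}-\nabla G(y_{k+1})/\tau_k$ have modulus at most $1/(2\Gamma)+o(1)$. So $x_{k+1}\in\mathcal Z$, and consequently $y_{k+2}\in\mathcal Z$.

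By induction, (3) and Lemma 3.3, for all $k$ we have

$$H(x_k)\ge G(\bar x)\ge\tfrac12\|\nabla G(\bar x)\|^2\ge cN^d. \tag{17}$$

*A better point.* Let $M=\lceil K^{1/3}\rceil$, and take $N$ to be a large multiple of $M$. Consider the staircase

$$u(p)=g\big(M\lfloor p_1/M\rfloor e_1\big).$$

It satisfies $|u-g|\le\sigma M$, and $Wu$ has at most $CN^d/M$ nonzero high-pass entries. For sufficiently small $t$,

$$H^*\le H(Wu)\le G_0+\frac{\sigma^2M^2}{2K}N^d+\frac{CN^d}M\le CK^{-1/3}N^d.$$

Comparison with (17) proves the theorem. □

The dependence on $a$ in Theorem 3.4(ii) is also sharp. For even $N$, define the stripe pattern $\chi(p)=(-1)^{p_1}$, and put $X=W\chi$. Evaluating (2) at $z=\pm1$ shows that $X$ has entries $\pm1$ in the first-level channel $(m,0,\dots,0)$ and vanishes in all other channels.

**Proposition 4.3.** *For all $K\ge1$ and $a,w\in[0,1]$, there is a denoising problem with condition number at most $K$ on which every run started at (5) satisfies*

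$$H(x_k)\ge c\big(\min\{K,1/a\}+Ka^2\big)H^*\qquad\text{for all }k.$$

*Proof.* It suffices to give one example for each term. We take $g=\beta\chi$, so that $\nabla G(zX)=b(z-\beta)X$ for real $z$.

First let $b=\max\{a,1/K\}$ and $\beta=4\Gamma$. The optimality condition gives $\hat x=(\beta-a/b)X$. We claim that $x_k=z_kX$ with $|z_k-\beta|\le1$. This holds for $k=-1,0$.

If it holds up to $k$, then the coefficient of $y_{k+1}$ is within $3$ of $\beta$ and hence is nonzero. By (3), it is in fact within $1$ of $\beta$. After the gradient step it is at least $\beta-\Gamma=3\Gamma$, so it survives thresholding. Now (3) gives $|z_{k+1}-\beta|\le1$, which proves the claim.

Thus $H(x_k)\ge N^d/\Gamma$, while $H(0)=G_0+8\Gamma^2bN^d$. For small $t$, the ratio is at least $c/b=c\min\{K,1/a\}$.

Next let $a>0$, $b=1/K$ and $\beta=aK/\Gamma$. Then $-\nabla G(0)=(a/\Gamma)X$, so $\hat x=0$. Since $(a/\Gamma)^2<2\lambda_i\tau_k$ for all high-pass entries, the run stays at zero. We have $H(0)\ge Ka^2N^d/(2\Gamma^2)$ and $H(\beta X)\le G_0+\Gamma N^d$. For small $t$, the ratio is at least $cKa^2$. □

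### 4.2. CT image reconstruction

Let $d=2$. Let $\Theta$ be a finite set of directions $\theta\in\mathbb Z^2$ with coprime coordinates, and assume that $(0,1)\in\Theta$. The operator $A$ records the sums of an image along all periodic lines $\{p+j\theta:j\in\mathbb Z\}$ with $\theta\in\Theta$, multiplied by $(N|\Theta|)^{-1/2}$. Thus

$$A^\top A=\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta,$$

where $P_\theta$ is the orthogonal projection that averages along lines of direction $\theta$.

**Theorem 4.4.** *Let $K\ge2$, $D=I$, $\kappa=1$ and $t=1/(K-1)$, so that assumption 2 holds. For every $\Theta$ as above, there are $N$ and $f$ such that every run from every convex warm start (4) satisfies*

$$H(x_k)\ge c\,|\Theta|^{-1}K^{1/2}H^*\qquad\text{for all }k.$$

*Proof.* Let $M=\lceil K^{1/2}\rceil$. Choose $N=Mn$, where $n$ is a large common multiple of the numbers $2|\theta_2|$ with $\theta\in\Theta$ and $\theta_2\ne0$. Take $f=A\chi$. In normalized units,

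$$G(x)=\frac{1-1/K}2\Big(\|A(W^\top x-\chi)\|^2+\|(I-WW^\top)x\|^2\Big)+\frac{\|x\|^2}{2K}.$$

The problem is invariant under shifts by $2e_1$ and $e_2$. The warm start is invariant by uniqueness, and hence so is every iterate.

If an iterate $x$ has a nonzero high-pass entry, then it has at least $N^2/2$ of them, and $H(x)\ge N^2/(2\Gamma)$. Otherwise $\langle W^\top x,\chi\rangle=\langle x,X\rangle=0$. Since $P_{(0,1)}\chi=\chi$, this implies $\|P_{(0,1)}(W^\top x-\chi)\|\ge\|\chi\|$, and so $H(x)\ge N^2/(4|\Theta|)$. In both cases,

$$H(x_k)\ge cN^2/|\Theta|. \tag{18}$$

Now let $u$ equal $M\chi$ on the band $0\le p_2<n$ and vanish elsewhere. We claim that $Au=A\chi$.

If $\theta_2=0$, then $P_\theta u=P_\theta\chi=0$. If $\theta_2\ne0$, then $P_\theta u$ is invariant under shifts by $\theta$ and $2e_1$. It is therefore invariant under shifts by $2\theta_2e_2$, and so by $ne_2$. The pattern $\chi$ is the average of the $M$ translates of $u$ by multiples of $ne_2$. Hence $P_\theta\chi=P_\theta u$, which proves the claim.

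The image $u$ has $N^2/M$ nonzero pixels, and $\|u\|^2=MN^2$. Therefore

$$H^*\le H(Wu)\le\frac{MN^2}{2K}+\frac{CN^2}M\le CK^{-1/2}N^2.$$

Comparison with (18) completes the proof. □

## 5. Conclusions and perspectives

Under the assumptions of Section 2, the local minimizers found by the algorithms of [3] admit a global guarantee that is independent of the image size. With a suitable isotropic ℓ₁ start, the ratio to the minimum is $O(K^{1/3})$ for pointwise degradations and $O(K^{1/2})$ in general. Neither order can be improved by another warm start of the form (4), or by the choice of extrapolation weights and admissible step sizes.

The lower bounds concern this family of methods, and they concern objective values rather than image quality. In Theorem 4.1 the iterates stay close to a smooth image, while the point with the lower objective value is a staircase. Solving the model more accurately need not give a better picture.

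Two questions remain open. The first is whether the $K^{1/3}$ upper bound holds for the anisotropic ℓ₁ penalty in two dimensions, or for all level ratios $w\le1$. Our proof uses both isotropy and the dominance of the first level. The second is to find the sharp exponent for a fixed blur kernel as $t\to0$, where we prove only the general upper bound $1/2$.
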